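# A Short Proof of Loss Efficiency and Selection Consistency for the UBER Information Criterion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Wang, Ma and Carroll (2017) proposed a criterion for choosing among linear models whose covariates are observed with additive normal error. Their main theorem concerns a well-conditioned design with $p=o(n^{1/2})$ covariates and sufficiently large risks for the incorrect models. It gives loss efficiency when every candidate is incorrect, and selection consistency when some candidate is correct and the penalty is large enough. We derive both conclusions from one comparison of two quadratic functions, with no expansion of a matrix inverse and under a weaker lower bound on the risks. The consistency statement needs a response variance estimator that does not vanish too quickly. This condition is missing from the original theorem; we show that it cannot be dropped and that the estimator proposed by those authors satisfies it.

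**Some Key Words:** Corrected least squares, Information criterion, Loss efficiency, Measurement error, Selection consistency.

## 1 Introduction

For linear regression with exactly observed covariates, the large sample theory of model selection is classical (Li, 1987; Shao, 1997). With measurement error, penalized variable selection was studied by Liang and Li (2009) and Ma and Li (2010). Zhang et al. (2017) allowed all candidate models to be misspecified. They built the UBER information criterion (UBERIC) from an unbiased risk estimator, and their main result, Theorem 3, states its loss efficiency and selection consistency. Zhang et al. (2019) later treated model averaging in this setting.

The only proof of that theorem known to us is the original one. It bounds the difference between the inverses of the corrected and error-free Gram matrices, and then compares the two fitted vectors and their losses. It next expands the criterion twice, once for incorrect models and once for correct ones. Finally, it converts an assumption on risks into a lower bound on random losses. These steps are displays (23), (24) and (28)–(30) of that paper.

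In this work, we show that none of these steps is needed. The leading term of UBERIC is the minimum of the corrected sum of squares over a coordinate subspace. Up to an additive constant, the corrected sum of squares is uniformly close to the true loss on a ball containing all the relevant minimizers. The minima of the two functions are therefore close on all coordinate subspaces at once, whether or not the corresponding models are correct. This reduces both conclusions to a comparison of nonrandom approximation errors.

The ingredients are familiar. The corrected sum of squares is standard (Carroll et al., 2006; Liang and Li, 2009). Loh and Wainwright (2012) controlled it through the deviations of its Gram matrix and cross-moment vector, as we do, and Li et al. (2026) used its minimum over a subset of covariates for forward screening. Both of those papers concern correctly specified sparse models. Comparing the minima of uniformly close functions is the basic argument of empirical risk minimization (Devroye et al., 1996, Chapter 8). Our bounds on the lower order terms of the criterion follow displays (25)–(27) of Zhang et al. (2017) and are proved again here. Our contribution is the observation that these ingredients suffice for the whole theorem. The only probabilistic tools are elementary moment bounds, Markov's inequality and the weak law of large numbers.

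## 2 Setting and Theoretical Results

### 2.1 Models and notation

We observe a response vector $Y\in\mathbb R^n$ and an $n\times p$ matrix $W$, where

$$Y=\mu+\epsilon,\qquad W=X+U,$$

and $\mu$ and $X$ are nonrandom. Write $U_i^{\rm T}$ for the $i$th row of $U$. The pairs $(U_i,\epsilon_i)$ are independent and identically distributed. Each $U_i$ is independent of $\epsilon_i$ and is normal with mean zero and a possibly singular covariance matrix $\Sigma$. The $\epsilon_i$ have a fixed distribution with mean zero and variance $\sigma^2\in(0,\infty)$. The dimension $p$ and the matrix $\Sigma$ may vary with $n$. We use $\|\cdot\|$ for the Euclidean and Frobenius norms.

A model is a nonempty set $s\subseteq\{1,\ldots,p\}$, of size $p_s$. Let $X_s$ and $W_s$ consist of the columns indexed by $s$, and let $P_s$ be the orthogonal projection onto the column space of $X_s$. The approximation error of the model and its risk in the absence of measurement error are

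$$\Delta_s=\|\mu-P_s\mu\|^2,\qquad \breve R_s=E\|P_sY-\mu\|^2=\Delta_s+\sigma^2p_s. \tag{1}$$

The model is *correct* if $\Delta_s=0$. The candidates form an arbitrary nonempty, nonrandom family $\mathcal S_n$, whose correct and incorrect members form $\mathcal S_n^C$ and $\mathcal S_n^I$.

### 2.2 Parameter estimation and the selection criterion

Let $\widehat\Sigma$ be a symmetric estimator of $\Sigma$, and put

$$\widetilde\Lambda_s=(W_s^{\rm T}W_s-n\widehat\Sigma_s)^{-1},\qquad \widetilde H_s=W_s\widetilde\Lambda_sW_s^{\rm T},$$

where $\widehat\Sigma_s$ is the principal submatrix indexed by $s$. Let $\widetilde\beta_s\in\mathbb R^p$ equal $\widetilde\Lambda_sW_s^{\rm T}Y$ on $s$ and zero elsewhere. Its loss is $\widetilde L_s=\|X\widetilde\beta_s-\mu\|^2$.

Given a tuning parameter $\lambda_n\ge0$ and an estimator $\widehat\sigma^2$, UBERIC selects any minimizer $\widehat s$ over $\mathcal S_n$ of

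$$C_\lambda(s)=Y^{\rm T}(I_n-\widetilde H_s)Y+\widetilde B_s+\lambda_n\widehat\sigma^2\,\widetilde{df}_s .$$

To define the last two terms, write $t_k={\rm tr}(\widetilde H_s^k)$ and $a=t_1-p_s$, suppressing the dependence on $s$. Then

$$\widetilde{df}_s=p_s+\frac{t_2+(a-1)t_1}{n},\qquad \widetilde B_s=\frac1{n^2}\sum_{k=0}^4g_k\,Y^{\rm T}\widetilde H_s^kY, \tag{2}$$

where $\widetilde H_s^0=I_n$ and

$$
\begin{aligned}
g_0&=2na+a^2-a+t_2-t_1,\\
g_1&=2\{n(1-a-t_1)-a^2+a(3-t_1)-2t_2+3t_1-4\},\\
g_2&=n(2t_1-4)+a^2+a(2t_1-9)-7t_1+3t_2+28,\\
g_3&=2(n+2a+t_1-16),\qquad g_4=12.
\end{aligned}
$$

The variance estimator proposed in Remark 2 of Zhang et al. (2017) uses the full model $F=\{1,\ldots,p\}$:

$$\widehat\sigma_F^2=\frac{\|Y-W\widetilde\beta_F\|^2-n\widetilde\beta_F^{\rm T}\widehat\Sigma\widetilde\beta_F}{n-p}.$$

Under the conditions below, all the inverses exist with probability tending to one. On the complementary event the definitions are immaterial.

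### 2.3 Asymptotic loss efficiency and selection consistency

Let $\xi_n=\min_{s\in\mathcal S_n^I}\breve R_s$, where a minimum over the empty set is $\infty$. All limits are as $n\to\infty$. The first two conditions separate the incorrect models from the truth.

**Condition (C.1).** $n^{1/2}p/\xi_n\to0$.

**Condition (C.2).** $\lambda_np/\xi_n\to0$.

The other four control the design, the nuisance estimators, the signal and the dimension.

**Condition (C.3).** *For constants $0<c_1\le c_2<\infty$, the eigenvalues of $n^{-1}X^{\rm T}X$ lie in $[c_1,c_2]$, and those of $\Sigma$ are at most $c_2$.*

**Condition (C.4).** $\|\widehat\Sigma-\Sigma\|=O_p(n^{-1/2}p)$ *and* $\widehat\sigma^2=O_p(1)$.

**Condition (C.5).** $\|\mu\|^2=O(n)$.

**Condition (C.6).** $p^2/n\to0$.

These are the conditions of Zhang et al. (2017), except that their (C.1) is the stronger requirement $n^{1/2}p^2/\xi_n\to0$. When $\xi_n$ has order $n$, their version allows $p=o(n^{1/4})$ and ours allows $p=o(n^{1/2})$.

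**Theorem 1.** *Under Conditions (C.1)–(C.6), the following statements hold.*

(1) (**Asymptotic Loss Efficiency**) *If no candidate is correct, then $\widetilde L_{\widehat s}/\min_{s\in\mathcal S_n}\widetilde L_s\to1$ in probability.*

(2) (**Selection Consistency**) *If some candidate is correct and*

$$\lambda_n\widehat\sigma^2/(n^{1/2}p)\to\infty\quad\text{in probability}, \tag{3}$$

*then, with probability tending to one, $\widehat s$ is a correct candidate of least dimension.*

*For the choice $\widehat\sigma^2=\widehat\sigma_F^2$, the requirement $\widehat\sigma^2=O_p(1)$ is automatic, and (3) is equivalent to $\lambda_n/(n^{1/2}p)\to\infty$.*

The proof is in Appendix A.1.

**Remark 1.** The original theorem has $\lambda_n/(n^{1/2}p)\to\infty$ in place of (3). The two conditions agree for $\widehat\sigma_F^2$, and for every other estimator in (C.4) that is positive and bounded away from zero in probability. For an arbitrary $\widehat\sigma^2=O_p(1)$, however, the original consistency statement is false.

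To see this, take $p=3$, $X^{\rm T}X=nI_3$, $\widehat\Sigma=\Sigma={\rm diag}(1,0,0)$ and standard normal $\epsilon_i$. Let $x_j$ be the $j$th column of $X$, let $\mu=x_2$, and admit all seven models. Set $\lambda_n=n^{3/4}$ and $\widehat\sigma^2=2/\lambda_n$. Then $\xi_n=n+1$, and all the original hypotheses hold. For $s\subseteq\{2,3\}$ we have $\widetilde H_s=P_s$, $t_1=t_2=p_s$ and $a=0$. Hence $g_0=0$ and $g_1+\cdots+g_4=0$, so $\widetilde B_s=0$ and $\widetilde{df}_s=p_s$. It follows that

$$C_\lambda(\{2\})-C_\lambda(\{2,3\})=(x_3^{\rm T}\epsilon)^2/n-2.$$

The smallest correct model $\{2\}$ is thus missed with probability at least $P(\chi_1^2>2)$ for every $n\ge3$.

**Remark 2.** Normality is used only to obtain $\max_jE(U_{ij}^4)=O(1)$. Theorem 1, and Proposition 1 below, therefore hold with this moment bound in place of normality. No moment of $\epsilon_i$ beyond the second is needed.

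### 2.4 Discussion on the size of the penalty

Condition (3) excludes the BIC choice $\lambda_n=\log n$, and Remark 5 of Zhang et al. (2017) suggests that this choice may be inconsistent. Completing a square shows that a smaller penalty than (3) is enough.

**Proposition 1.** *Suppose that Conditions (C.1)–(C.6) hold and some candidate is correct. Then the conclusion of Theorem 1(2) holds whenever $\lambda_n\widehat\sigma^2/p^2\to\infty$ in probability. In particular, it holds for $\lambda_n=\log n$ and $\widehat\sigma^2=\widehat\sigma_F^2$ if $p^2=o(\log n)$.*

The proof is in Appendix A.2 and is not needed for Theorem 1. A remainder of order $p^2$ already appears in the next-to-last line of display (29) of Zhang et al. (2017), where it is then absorbed into a term of order $n^{1/2}p$.

## 3 Concluding remarks

The proof needs only the orders of magnitude of the terms in (2), and does not use the unbiasedness identities from which UBERIC was constructed. Uniformity over as many as $2^p-1$ candidates requires no union bound, because every remainder is bounded by a quantity computed from the full model.

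## Appendix: Proofs

For a quantity indexed by $s$, the symbols $O_p$ and $o_p$ refer to its largest absolute value over all models under discussion.

### A.1 Proof of Theorem 1

For $b\in\mathbb R^p$, define the true loss and the corrected sum of squares by

$$L(b)=\|\mu-Xb\|^2,\qquad Q(b)=\|Y-Wb\|^2-nb^{\rm T}\widehat\Sigma b.$$

Expanding the squares gives

$$Q(b)-K-L(b)=b^{\rm T}Db-2v^{\rm T}b, \tag{4}$$

where

$$K=\|Y\|^2-\|\mu\|^2,\qquad D=W^{\rm T}W-n\widehat\Sigma-X^{\rm T}X,\qquad v=W^{\rm T}Y-X^{\rm T}\mu .$$

*Step 1: the sizes of $D$ and $v$.* We have

$$D=\{W^{\rm T}W-E(W^{\rm T}W)\}-n(\widehat\Sigma-\Sigma),\qquad v=W^{\rm T}Y-E(W^{\rm T}Y).$$

Since $E(U_{ij}^2)\le c_2$ and $E(U_{ij}^4)\le3c_2^2$,

$${\rm var}(W_{ij}W_{ik})\le3(c_2X_{ij}^2+c_2X_{ik}^2+3c_2^2),\qquad {\rm var}(W_{ij}Y_i)\le\sigma^2X_{ij}^2+c_2(\mu_i^2+\sigma^2).$$

Sum over the independent rows, using $\sum_iX_{ij}^2\le c_2n$ and (C.5). Every entry of $W^{\rm T}W$ and $W^{\rm T}Y$ then has variance $O(n)$, with a common constant. Markov's inequality, (C.4) and (C.6) give

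$$\|D\|+\|v\|=O_p(n^{1/2}p)=o_p(n). \tag{5}$$

From now on we work on the event $\|D\|\le c_1n/2$, whose probability tends to one. On this event, all principal submatrices of $X^{\rm T}X$ and of $W^{\rm T}W-n\widehat\Sigma=X^{\rm T}X+D$ have eigenvalues at least $c_1n/2$.

*Step 2: comparison of minima.* Let $s$ be any model. Among vectors supported on $s$, the strictly convex function $Q$ is minimized at $\widetilde\beta_s$. The function $L$ is minimized at the vector $\beta_s$ that equals $(X_s^{\rm T}X_s)^{-1}X_s^{\rm T}\mu$ on $s$. The minimum values are

$$Q(\widetilde\beta_s)=Y^{\rm T}(I_n-\widetilde H_s)Y,\qquad L(\beta_s)=\Delta_s .$$

By the eigenvalue bound, both minimizers have norm at most $M=2(\|X^{\rm T}\mu\|+\|v\|)/(c_1n)$, which is $O_p(1)$ by (C.3), (C.5) and (5). On the ball $\|b\|\le M$, the right side of (4) is bounded in absolute value by

$$\eta=M^2\|D\|+2M\|v\|=O_p(n^{1/2}p).$$

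Since $\widetilde L_s=L(\widetilde\beta_s)$, we obtain, simultaneously for all $s$,

$$\Delta_s-\eta\ \le\ \widetilde L_s-\eta\ \le\ Q(\widetilde\beta_s)-K\ \le\ Q(\beta_s)-K\ \le\ \Delta_s+\eta. \tag{6}$$

*Step 3: the lower order terms.* The largest eigenvalue of $W^{\rm T}W=X^{\rm T}X+n\widehat\Sigma+D$ is $O_p(n)$, by (C.3), (C.4) and (5). Each $\widetilde H_s$ is positive semidefinite, has rank at most $p$, and has eigenvalues at most $h=2\lambda_{\max}(W^{\rm T}W)/(c_1n)=O_p(1)$. Hence $t_1$, $t_2$ and $a$ are $O_p(p)$, and each $g_k$ is $O_p(np+p^2)=O_p(np)$. Also, $E\|Y\|^2=O(n)$ gives $0\le Y^{\rm T}\widetilde H_s^kY\le h^k\|Y\|^2=O_p(n)$ for $0\le k\le4$. Thus (2) yields

$$\widetilde B_s=O_p(p),\qquad \widetilde{df}_s=p_s+O_p(p^2/n)=p_s+o_p(1). \tag{7}$$

Together with (6), this gives one expansion for all models:

$$C_\lambda(s)=K+\Delta_s+\lambda_n\widehat\sigma^2\{p_s+o_p(1)\}+O_p(n^{1/2}p). \tag{8}$$

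*Step 4: the two conclusions.* Put $r_n=(n^{1/2}+\lambda_n)p$ and $\Delta_*=\min_{s\in\mathcal S_n}\Delta_s$. Then

$$\Delta_{\widehat s}=\Delta_*+O_p(r_n),\qquad \min_{s\in\mathcal S_n^I}\frac{\Delta_s}{r_n}\ge\frac{\xi_n-\sigma^2p}{r_n}\to\infty. \tag{9}$$

The first statement follows from (8), because $\widehat s$ minimizes $C_\lambda$ and $\widehat\sigma^2=O_p(1)$. The second follows from (1), (C.1) and (C.2).

If no candidate is correct, then $\Delta_*/r_n\to\infty$, and (6) and (9) give

$$1\le\frac{\widetilde L_{\widehat s}}{\min_{s\in\mathcal S_n}\widetilde L_s}\le\frac{\Delta_{\widehat s}+2\eta}{\Delta_*}=1+o_p(1).$$

This proves part (1).

If some candidate is correct, then $\Delta_*=0$, and (9) shows that $\widehat s$ is correct with probability tending to one. Let $s_0$ be a correct candidate of least dimension. By (3), $\lambda_n\widehat\sigma^2>0$ with probability tending to one. By (3) and (8), uniformly over correct $s$,

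$$\frac{C_\lambda(s)-C_\lambda(s_0)}{\lambda_n\widehat\sigma^2}=p_s-p_{s_0}+o_p(1). \tag{10}$$

The left side is nonpositive at $s=\widehat s$, and dimensions are integers. So $p_{\widehat s}=p_{s_0}$ with probability tending to one, which proves part (2).

*The estimator $\widehat\sigma_F^2$.* Steps 1 and 2 did not involve $\widehat\sigma^2$. Taking $s=F$ in (6) gives

$$(n-p)\widehat\sigma_F^2=Q(\widetilde\beta_F)=K+\Delta_F+o_p(n).$$

Here $K=\|\epsilon\|^2+2\mu^{\rm T}\epsilon=n\sigma^2+o_p(n)$, by the weak law of large numbers and ${\rm var}(\mu^{\rm T}\epsilon)=O(n)$. Moreover, $0\le\Delta_F\le\|\mu\|^2=O(n)$. Therefore $\widehat\sigma_F^2=\sigma^2+\Delta_F/n+o_p(1)$ lies between two positive constants with probability tending to one. This proves the last assertion. □

### A.2 Proof of Proposition 1

The proof that $\widehat s$ is correct with probability tending to one did not use (3), so it suffices to establish (10) again. Since $X$ has full column rank, there is a unique $\beta$ with $\mu=X\beta$, and $\beta_s=\beta$ for every correct $s$. Put $z=v-D\beta$. Since $\|\beta\|\le M$, (5) gives $\|z\|=O_p(n^{1/2}p)$. For every $u\in\mathbb R^p$,

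$$Q(\beta+u)-Q(\beta)=u^{\rm T}(X^{\rm T}X+D)u-2z^{\rm T}u\ \ge\ \frac{c_1n}{2}\|u\|^2-2\|z\|\|u\|\ \ge\ -\frac{2\|z\|^2}{c_1n}.$$

Hence $0\le Q(\beta)-Q(\widetilde\beta_s)\le2\|z\|^2/(c_1n)=O_p(p^2)$ for all correct $s$. By (7), uniformly over these models,

$$C_\lambda(s)=Q(\beta)+\lambda_n\widehat\sigma^2\{p_s+o_p(1)\}+O_p(p^2).$$

This gives (10) when $\lambda_n\widehat\sigma^2/p^2\to\infty$ in probability. The assertion for $\lambda_n=\log n$ follows from the lower bound on $\widehat\sigma_F^2$ in Appendix A.1. □

## References

Carroll, R. J., Ruppert, D., Stefanski, L. A., and Crainiceanu, C. M. (2006), *Measurement Error in Nonlinear Models: A Modern Perspective*, Chapman and Hall/CRC.

Devroye, L., Györfi, L., and Lugosi, G. (1996), *A Probabilistic Theory of Pattern Recognition*, Springer.

Li, J., Jia, W., and Song, W. (2026), "Corrected profiled forward feature screening for ultrahigh dimensional partially linear models with measurement error," arXiv:2612.46830.

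Li, K. C. (1987), "Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set," *Annals of Statistics*, 15, 958–975.

Liang, H. and Li, R. (2009), "Variable selection for partially linear models with measurement errors," *Journal of the American Statistical Association*, 104, 234–248.

Loh, P.-L. and Wainwright, M. J. (2012), "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Annals of Statistics*, 40, 1637–1664.

Ma, Y. and Li, R. (2010), "Variable selection in measurement error models," *Bernoulli*, 16, 274–300.

Shao, J. (1997), "An asymptotic theory for linear model selection," *Statistica Sinica*, 7, 221–242.

Zhang, X., Ma, Y., and Carroll, R. J. (2019), "MALMEM: Model averaging in linear measurement error models," *Journal of the Royal Statistical Society, Series B*, 81, 763–779.

Zhang, X., Wang, H., Ma, Y., and Carroll, R. J. (2017), "Linear model selection when covariates contain errors," *Journal of the American Statistical Association*, 112, 1553–1561.
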